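# Better Fixed-Budget Error Exponents in Combinatorial Pure Exploration with Polynomially Many Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider combinatorial pure exploration with a fixed budget. Gabillon et al. [2016] bounded the probability of error in terms of a complexity $\overline H$, using an algorithm that compares all pairs of decision sets. We give an algorithm that needs only polynomially many calls to a maximization oracle and whose complexity is at most $2\sqrt{\overline H\,\overline H_0}$, where $\overline H_0\le\overline H$ depends on the arm gaps alone. Up to universal constants, its guarantee is never worse than theirs or than that of the fixed-budget Peace algorithm. On some problems with $K$ arms, its error exponent exceeds both by a factor of order $K$. We also show that their bound holds with an asymmetric distance, which they left open.

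## 1 Introduction

In combinatorial pure exploration, a learner samples $K$ stochastic arms in order to find the set of arms with the largest total mean in a given family $\mathcal C$. In the *fixed budget* setting [Audibert et al., 2010], it may take $n$ samples and is judged by its probability of error. Families of paths or matchings are exponentially large, so the learner should access $\mathcal C$ only through an oracle for the offline maximization problem.

The CSAR algorithm of Chen et al. [2014] meets this requirement, but its complexity contains the squared width of $\mathcal C$. Gabillon et al. [2016, Theorem 1] obtained the error bound

$$2K^2\exp\Big(-\frac{c\,n}{\overline H\log K}\Big),\tag{1}$$

where $\overline H$ is a smaller complexity, recalled in Section 5. Their algorithm takes time of order $|\mathcal C|^2$, and they suggested that this cost might be unavoidable. Cao and Krishnamurthy [2019] showed how to gain from a large minimum distance between decision sets, and Nakamura and Sugiyama [2024] treated real-valued decisions.

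For the fixed confidence setting, Chen et al. [2017] identified the optimal coefficient $\rho^*$ of $\log(1/\delta)$ for Gaussian arms. See also Fiez et al. [2019] and, for semi-bandit feedback, Tzeng et al. [2023]. Katz-Samuels et al. [2020] introduced a Gaussian width $\gamma^*$. Their fixed-budget algorithm, Peace, has error exponent $n/((\gamma^*+\rho^*)\log K)$, but it sorts all decision sets. Finally, Balagopalan et al. [2026] convert fixed confidence algorithms into fixed budget ones, losing a factor $\log n$ in the exponent.

We improve (1) statistically and computationally at the same time. Section 3 defines our complexity measures. Section 4 gives the algorithm and its guarantee, which separates the budget needed to start learning from the rate at which the error then decays. Section 5 compares the guarantee with earlier ones. Section 6 bounds the number of oracle calls; a deterministic variant with $O(K^2\log n)$ calls already improves (1).

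## 2 Problem Formulation

There are $K\ge2$ arms. Arm $i$ yields independent samples in $[0,1]$ with unknown mean $\mu_i$. The decision space $\mathcal C$ is a family of sets of arms, and every arm belongs to some, but not all, of its members.

For a vector $x$, write $x(S)=\sum_{i\in S}x_i$. We write $\mathbf 1_S$ for the indicator vector of $S$ and $\oplus$ for symmetric difference. Products, quotients and roots of vectors are taken coordinatewise. The set $U^*=\arg\max_{U\in\mathcal C}\mu(U)$ is assumed unique, and we put

$$S_U=U\oplus U^*,\qquad \Delta_U=\mu(U^*)-\mu(U),\qquad \Delta_i=\min_{U:\,i\in S_U}\Delta_U .$$

After at most $n$ pulls, the learner returns a set $J_n\in\mathcal C$. An *oracle call* returns a maximizer of $w(U)$ over $\mathcal C$ for a given $w\in\mathbb R^K$.

Throughout, $\xi$ is a standard Gaussian vector, and $c,C$ are positive universal constants. We will often use the following fact.

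**(M)** If $\varphi$ is convex and $\eta$ has independent symmetric coordinates, then $\mathbb E\varphi(s\eta)$ is nondecreasing in each $|s_i|$.

It holds because this expectation is convex and even in each $s_i$.

## 3 Definition of Learning Complexity

Suppose the gaps are already known to precision about $\varepsilon$. The arms and sets that still matter are

$$A(\varepsilon)=\{i:\Delta_i\le\varepsilon\},\qquad \mathcal C(\varepsilon)=\{U\in\mathcal C:S_U\subseteq A(\varepsilon)\}.$$

To make progress, we must estimate each $\Delta_U$ to within a small multiple of $\varepsilon\,a_\varepsilon(U)$, where

$$a_\varepsilon(U)=1+\Delta_U/\varepsilon .$$

If arm $i$ is pulled $\tau_i/\varepsilon^2$ times, the estimate of $\Delta_U$ has variance at most $\varepsilon^2\sum_{i\in S_U}1/\tau_i$. This leads to condition (E) below. That condition is not linear in $\mathbf 1_U$, so we also consider two conditions that the oracle can test.

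**Definition 1.** *Let $f_E(\varepsilon)$, $f_L(\varepsilon)$ and $f_G(\varepsilon)$ be the minimum of $\|\tau\|_1$ over $\tau\in(0,\infty)^{A(\varepsilon)}$ under, respectively, the exact, linear and Gaussian condition:*

$$\text{(E)}\quad\sum_{i\in S_U}\frac1{\tau_i}\le a_\varepsilon(U)^2\quad\text{for all }U\in\mathcal C(\varepsilon),$$

$$\text{(L)}\quad\sum_{i\in S_U}\frac1{\tau_i}\le a_\varepsilon(U)\quad\text{for all }U\in\mathcal C(\varepsilon),$$

$$\text{(G)}\quad\mathbb E\max_{U\in\mathcal C(\varepsilon)}\frac{|\langle\mathbf 1_U-\mathbf 1_{U^*},\xi/\sqrt\tau\rangle|}{a_\varepsilon(U)}\le1.$$

*The minima are zero if $A(\varepsilon)$ is empty. For $X\in\{E,L,G\}$, let $\Gamma_X=\sup_{\varepsilon>0}f_X(\varepsilon)/\varepsilon^2$.*

Condition (E) is a single-scale form of the program of Chen et al. [2017], and (G) follows Katz-Samuels et al. [2020]. Our improvement over (1) comes from (L).

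**Lemma 1.** *We have $f_E\le f_L$ and $f_E\le\frac\pi2f_G$. Condition (E) forces $\tau_i\ge1/4$ for all $i$, so $|A(\varepsilon)|\le4f_E(\varepsilon)$. Also, $\Gamma_E\ge|S_U|^2/(4\Delta_U^2)$ for all $U\ne U^*$.*

*Proof.* The first two claims follow from $a_\varepsilon\ge1$ and $\mathbb E|\xi_1|=\sqrt{2/\pi}$. A set $U$ with $\Delta_U\le\varepsilon$ belongs to $\mathcal C(\varepsilon)$, so (E) gives $\sum_{i\in S_U}1/\tau_i\le4$. Every arm of $A(\varepsilon)$ lies in such an $S_U$. For the last claim, take $\varepsilon=\Delta_U$ and apply Cauchy–Schwarz. □

One more quantity enters the requirement on the budget.

**Definition 2.** *A vector $\beta\in(0,\infty)^K$ is **safe** if $\beta(S_U)\le\Delta_U$ for all $U\in\mathcal C$. Let $B=\min_{\beta\text{ safe}}\sum_i\beta_i^{-2}$.*

If $\beta$ is safe, moving each mean by at most $\beta_i$ leaves $U^*$ optimal. Huang et al. [2018] use a related notion of stability.

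## 4 Learning Algorithm

The algorithm proceeds through decreasing scales $\varepsilon$. It accepts and rejects arms through constrained oracle calls, as CSAR does. It draws a new batch only when the cost of a design has halved, an idea we take from fixed-budget Peace, which extends Karnin et al. [2013].

### 4.1 Computing the Allocations

All allocations are built by one reweighting rule, in the spirit of Clarkson [1995]. Given $q\ge0$ with $\|q\|_1>1$, a *step of size $h$ along $q$* replaces $x$ by $x+hq/\|q\|_1$.

**Lemma 2.** *Let $x$ start at $(h,\dots,h)$ and undergo steps of size $h$. Suppose a fixed $x^\circ\ge0$ satisfies $\sum_{i:\,x_i\ge x_i^\circ}q_i\le1/2$ before every step. Then the total amount added to $x$ is at most $2\|x^\circ\|_1$.*

*Proof.* At least half of each step goes to coordinates with $x_i<x_i^\circ$. Coordinate $i$ starts at $h$ and grows by at most $h$ per step. It therefore receives at most $x_i^\circ$ during the steps that begin with $x_i<x^\circ_i$. □

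In each phase the algorithm has a subfamily $\mathcal D\subseteq\mathcal C$, a set $A$ of active arms, a leader $W\in\mathcal D$, and an estimate $\widehat a\ge1$ of $a_\varepsilon$. It computes two designs. Each starts from $x_i=1$ on $A$ and takes steps of size $1$.

**Variance design.** While some $U\in\mathcal D$ has $\sum_{i\in U\oplus W}1/x_i>\widehat a(U)^p$, step along
$$q=\frac{\mathbf 1_{U\oplus W}}{x\,\widehat a(U)^p}.$$
The *oracle version* of the algorithm uses $p=1$. The *list version*, intended for an explicitly given $\mathcal C$, uses $p=2$.

**Gaussian design.** Let
$$F_x(\xi)=\max_{U\in\mathcal D}\frac{|\langle\mathbf 1_U-\mathbf 1_W,\xi/\sqrt x\rangle|}{\widehat a(U)}.$$
For a given $\xi$, bisection (Section 6) finds $U\in\mathcal D$ and $\theta\in\{\pm1\}$ such that the coordinates of
$$y(\xi)=\frac{\theta\,(\mathbf 1_U-\mathbf 1_W)\,\xi}{\sqrt x\;\widehat a(U)}$$
sum to at least $F_x(\xi)-1/4$. Let $q$ be the positive part of the average of $y(\xi)$ over $M=\lceil CK^2n\rceil$ new simulated draws of $\xi$. Return $x$ if $\|q\|_1\le1$ or if $32K^3$ steps have been made. Otherwise, step along $q$ and repeat.

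Neither routine pulls any arm.

### 4.2 Fixed Budget

Figure 1 gives the algorithm. Half of the budget pays for batches. The other half is a *reserve*, which keeps the pooled sample means usable even though the sample sizes are chosen adaptively.

> **Parameters:** $R=\lceil14\log_2K\rceil$, $m=n/(6R)$, $h=\lfloor n/(8K)\rfloor$, $z=\sqrt{\log(6K^2)}$. If $n<6RK$, return any set.
>
> **Initialize:** $\mathcal D=\mathcal C$, $\lambda=0$, $\varepsilon=3K$, $b=(h,\dots,h)$. Give each arm $h$ reserve pulls.
>
> **Repeat:**
>
> 1. Let $W\in\arg\max_{U\in\mathcal D}\lambda(U)$ and $\widehat a(U)=1+(\lambda(W)-\lambda(U))/\varepsilon$.
> 2. Let $A=\bigcup\{U\oplus W:U\in\mathcal D,\ \widehat a(U)\le3/2\}$. Set $\mathcal D\leftarrow\{U\in\mathcal D:U\oplus W\subseteq A\}$. If $A=\varnothing$ or $\varepsilon<1/n$, **return** $J_n=W$.
> 3. Compute a variance design and a Gaussian design. Store the first as $\tau$ if no $\tau$ is stored or if its total is at most $\|\tau\|_1/2$. Store the second as $\tau'$ by the same rule.
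> 4. If either design was stored, draw a *batch*: pull each $i\in A$ another $T_i=\lceil m\tau_i/\|\tau\|_1+m\tau'_i/\|\tau'\|_1\rceil$ times.
> 5. While some $U\in\mathcal D$ gives $\|q\|_1>1$ for $q=48z\,\mathbf 1_{U\oplus W}/(\varepsilon\,\widehat a(U)\sqrt b)$, move $b$ by a step of size $h$ along $q$, and bring the reserve pulls of each arm up to $\lceil b_i\rceil$. Only $2K$ such steps are allowed in the whole run. If more are needed, the reserve is *exhausted* and this line is skipped from then on.
> 6. If the reserve is not exhausted, let $\lambda_i$ be the mean of all samples of arm $i\in A$. Otherwise, let it be the mean in the latest batch. Set $\varepsilon\leftarrow\varepsilon/2$.

Figure 1: The fixed budget algorithm. A stored design keeps all its coordinates when arms become inactive.

**Theorem 1.** *Let $\Gamma=\min\{\Gamma_L,\Gamma_G\}$ for the oracle version, and $\Gamma=\Gamma_E$ for the list version. The algorithm makes at most $n$ pulls. If*

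$$n\ge C\big(K+\min\{B,\Gamma_G\}\big)\log K,\tag{2}$$

*then*

$$\mathbb P[J_n\ne U^*]\le19\log_2(K)\,\exp\Big(-\frac{c\,n}{\Gamma\log K}\Big).$$

The proof is in Appendices B–D and is an induction over the phases. As long as $\lambda$ is accurate, the cheaper stored design has total $O(\Gamma\varepsilon^2)$. The latest batch therefore controls the variances at the current scale, even if it was drawn many phases earlier. The design totals lie between $1$ and $33K^3$, so $O(\log K)$ batches suffice however small the gaps are.

It remains to control all sets simultaneously. Either the reserve or the Gaussian design does this, at a cost that does not depend on the error probability. For this reason $B$ appears only in (2), and $|\mathcal C|$ does not appear at all.

## 5 Comparison of Learning Complexities

We first recall the measure of Gabillon et al. [2016]. The complement $\mathsf C_U$ of a set $U\ne U^*$ minimizes $|U\oplus V|/(\mu(V)-\mu(U))$ over the sets $V\in\mathcal C$ with $\mu(V)>\mu(U)$. Then

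$$H_i=\max_{U:\,i\in U\oplus\mathsf C_U}\frac{|U\oplus\mathsf C_U|^2}{(\mu(\mathsf C_U)-\mu(U))^2},\qquad \overline H=\max_j jH_{(j)},$$

where $H_{(1)}\ge\dots\ge H_{(K)}$. They ask whether an asymmetric distance can be used instead. Define $H_i^{\rm as}\le H_i$ and $\overline H^{\rm as}$ in the same way, replacing $|U\oplus\mathsf C_U|$ by the size of whichever of $U\setminus\mathsf C_U$ and $\mathsf C_U\setminus U$ contains $i$.

For a positive vector $\beta$ with sorted entries $\beta_{(1)}\le\dots\le\beta_{(K)}$, write $\overline H(\beta)=\max_jj/\beta_{(j)}^2$. Put $\overline H_0=\overline H(\Delta_1,\dots,\Delta_K)$.

Finally, $\rho^*$ and $\gamma^*$ are the infima of $\|\tau\|_1$ under, respectively,

$$\max_{U\ne U^*}\frac{\sum_{i\in S_U}1/\tau_i}{\Delta_U^2}\le1
\qquad\text{and}\qquad
\mathbb E\max_{U\ne U^*}\frac{\langle\mathbf 1_{U^*}-\mathbf 1_U,\xi/\sqrt\tau\rangle}{\Delta_U}\le1 .$$

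**Theorem 2.**

1. *For every safe $\beta$,*
$$\Gamma_L\le2\sqrt{\overline H(\beta)\,\overline H_0}\le2\overline H(\beta)\qquad\text{and}\qquad B\le(1+\log K)\overline H(\beta).$$
2. *The vectors $(H_i^{-1/2})_i$ and $((4H_i^{\rm as})^{-1/2})_i$ are safe.*
3. *We have $\Gamma_E\le\rho^*$, $\ \Gamma_L\le2\sqrt K\rho^*$ and $\Gamma_G\le9(\gamma^*+\rho^*)$.*

**Corollary 1.** *Both versions of the algorithm satisfy (1) for every $n$, with a universal constant $c$. For $n\ge CK\log K$, they also satisfy (1) with $\overline H^{\rm as}$ in place of $\overline H$.*

The proofs are in Appendix A. These results give the following comparisons, all up to universal constants.

**Gabillon et al. and CSAR.** Bound (1) is informative only when $n$ is at least of order $\overline H\log^2K$. From budgets of that order on, (2) holds, and Theorem 1 replaces $\overline H$ by $\sqrt{\overline H\,\overline H_0}$. Theorem 3 of Gabillon et al. gives $\overline H\le\mathrm{width}(\mathcal C)^2\,\overline H_0$, where the right side is the complexity of CSAR. Our complexity is therefore at most linear in the width.

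**Peace.** Fixed-budget Peace requires $n\ge C(K+\gamma^*+\rho^*)\log K$, which implies (2). Its exponent is never larger than ours.

**Reductions from fixed confidence.** Balagopalan et al. [2026] turn a sample complexity with leading term $\alpha\log(1/\delta)$ into an exponent of order $n/(\alpha\log n)$. The oracle-efficient algorithm of Katz-Samuels et al. has $\alpha$ at least of order $\gamma^*+\rho^*$, so our oracle version improves on this combination. Our list version improves on the exponent of the reduction even when $\alpha=\rho^*$, by replacing $\log n$ with $\log K$.

**Example 1: A gain of order $K$ over both $\overline H$ and $\gamma^*$.** Join a source to a target by two routes. The first is a path of $k$ edges, each with mean $1/2+\Delta/k$, where $0<\Delta\le1/2$. The second is a chain of $k$ pairs of parallel edges, each with mean $1/2$. Thus $K=3k$.

Each of the $2^k$ suboptimal paths has gap $\Delta$ and distance $2k$ from $U^*$. Hence
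$$\overline H=12k^3/\Delta^2,\qquad\overline H_0=3k/\Delta^2,\qquad\Gamma_L\le12k^2/\Delta^2 .$$
If pair $j$ receives total allocation $t_j$, the expectation defining $\gamma^*$ is at least
$$\frac1\Delta\sum_{j=1}^k\sqrt{\frac{2}{\pi t_j}}\ \ge\ \frac1\Delta\sqrt{\frac{2k^3}{\pi\|\tau\|_1}} .$$
So $\gamma^*\ge2k^3/(\pi\Delta^2)$. At $n=CK^3\log(K)/\Delta^2$, the exponents of (1) and of Peace are of constant order, while Theorem 1 gives error $e^{-\Omega(K)}$.

**Example 2: The geometric mean is tight.** Carpentier and Locatelli [2016, Theorem 1] prove the following. For $k\ge2$ and large $n$, every algorithm errs with probability at least $c\exp(-Cn/(H_1\log k))$ on some $k$-armed Bernoulli best-arm problem with $H_1\le11k^2$. Here $H_1$ is the sum of the inverse squared gaps of the suboptimal arms.

Replace each arm by a block of $d$ identical copies, and let the $k$ blocks be the decision sets. Pulling a copy is the same as pulling the original arm, so the lower bound carries over. If $H_2\le2H_1$ denotes the value of $\overline H_0$ in the original problem, the new problem has $\overline H=4dH_2$ and $\overline H_0=H_2/d$. The lower bound thus gives
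$$\mathbb P[J_n\neq U^*]\ge c\exp\bigg(-\frac{Cn}{\sqrt{\overline H\,\overline H_0}\,\log(K/d)}\bigg).$$
For every ratio $\overline H/\overline H_0=4d^2$ with $d\le\sqrt K$, our exponent is therefore optimal in the worst case, including the logarithm.

## 6 Computational Complexity

We assume exact real arithmetic. After line 2, we always have $\mathcal D=\{U\in\mathcal C:U\oplus W\subseteq A\}$. As in Chen et al. [2014], one oracle call maximizes a linear function over such a family, because large positive or negative weights force arms in or out. Moreover, $\widehat a(U)$ and $w(U\oplus W)$ are affine in $\mathbf 1_U$.

There are $O(\log n)$ phases, since $K\le n$. The calls are counted as follows.

- Lines 1 and 2 take $O(K)$ calls per phase.
- The variance design with $p=1$ takes one call per test and at most $4K^2$ steps (Lemma 4).
- Line 5 takes one call per phase, plus $2K$ calls overall.
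- In the Gaussian design, one call decides whether some $U\in\mathcal D$ has $\theta\langle\mathbf 1_U-\mathbf 1_W,\xi/\sqrt x\rangle\ge t\,\widehat a(U)$. Since $0\le F_x(\xi)\le\|\xi\|_1$, bisection on $t$ finds $y(\xi)$ in $O(\log K)$ expected calls.

The oracle version thus makes $O(K^5n\log K\log n)$ calls in expectation. The list version performs each test with $p=2$ by one pass through $\mathcal C$.

**A deterministic variant.** Almost all of these calls go to the Gaussian design, and the improvement over (1) does not need it. Omit that design and the term involving $\tau'$ in line 4. The result is deterministic and makes $O(K^2\log n)$ calls. It satisfies Theorem 1 with $\Gamma=\Gamma_L$ whenever $n\ge C(K+B)\log K$, as noted at the end of Appendix D. Corollary 1 and the gain in Example 1 therefore hold for it as well.

## 7 Discussion

Comparing all pairs of decision sets is not necessary to obtain the bound of Gabillon et al. An allocation proportional to $1/\beta_i$, for a safe $\beta$, satisfies a variance constraint that a single oracle call can check. That constraint already gives a better exponent.

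The result has two limitations. Our constants are large, so the comparisons concern orders of magnitude only. Also, the list version has complexity at most $\rho^*$, whereas in terms of $\rho^*$ alone we prove only $2\sqrt K\rho^*$ for the oracle version. By contrast, $\overline H$ and $\gamma^*$ are both of order $K\rho^*$ in Example 1.

## A Proofs of Theorem 2 and Corollary 1

**Part 1.** The allocation $\tau_i=\varepsilon/\beta_i$ satisfies (L), because $\beta(S_U)/\varepsilon\le a_\varepsilon(U)$. By the definition of $\overline H_0$, we have $|A(\varepsilon)|\le\overline H_0\varepsilon^2$. Hence

$$f_L(\varepsilon)\le\varepsilon\sum_{j\le|A(\varepsilon)|}\sqrt{\overline H(\beta)/j}\le2\varepsilon\sqrt{\overline H(\beta)\,|A(\varepsilon)|}\le2\varepsilon^2\sqrt{\overline H(\beta)\,\overline H_0}.$$

Safety gives $\beta_i\le\Delta_i$, so $\overline H_0\le\overline H(\beta)$. Finally, $B\le\sum_j\overline H(\beta)/j\le(1+\log K)\overline H(\beta)$.

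**Part 2.** Both vectors satisfy $\beta(U\oplus\mathsf C_U)\le\mu(\mathsf C_U)-\mu(U)$ for every $U\ne U^*$. For the first vector, each arm contributes at most a fraction $1/|U\oplus\mathsf C_U|$ of the right side. For the second, each of $U\setminus\mathsf C_U$ and $\mathsf C_U\setminus U$ contributes at most half of it.

Repeatedly passing to the complement strictly increases the value, so it leads from $U$ to $U^*$. The successive symmetric differences cover $S_U$. Summing along this chain gives $\beta(S_U)\le\Delta_U$.

**Part 3.** If $\tau$ is feasible for $\rho^*$, then $\varepsilon^2\tau$ satisfies (E). Thus $\Gamma_E\le\rho^*$.

If $\tau$ satisfies (E), Lemma 1 gives
$$\sum_{i\in S_U}1/\tau_i\le\min\{4K,a_\varepsilon(U)^2\}\le2\sqrt K\,a_\varepsilon(U).$$
So $2\sqrt K\tau$ satisfies (L), and $\Gamma_L\le2\sqrt K\,\Gamma_E$.

For the last bound, let $\tau$ be the sum of feasible allocations for $\rho^*$ and $\gamma^*$. By (M), it is feasible for both. Let $X_U$ be the Gaussian variables in the definition of $\gamma^*$, and fix $U_0\ne U^*$. By symmetry,
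$$\mathbb E\max_U|X_U|\le\mathbb E|X_{U_0}|+\mathbb E\max_{U,V}(X_U-X_V)\le1+2 .$$
Hence $9\varepsilon^2\tau$ satisfies (G). □

**Proof of Corollary 1.** Let $\beta$ be safe, let $C$ be the constant in (2), and assume $n\ge2CK\log K$. In both versions, $\Gamma\le\Gamma_L\le2\overline H(\beta)$.

If $n\ge2CB\log K$, Theorem 1 applies. Since $\min\{1,19\log_2(K)e^{-t}\}\le2K^2e^{-t/2}$, it gives (1) with $\overline H(\beta)$ in place of $\overline H$. Otherwise, $n/(\overline H(\beta)\log K)\le2C(1+\log K)$, and that bound exceeds $1$ when $c$ is small enough.

Now apply part 2 of Theorem 2. For $\overline H$ itself, budgets below $2CK\log K$ are also covered: each $H_i\ge1$, so $\overline H\ge K$ and (1) again exceeds $1$. □

## B Properties of an Accurate Estimate

Call a phase *accurate* if, at its start, $U^*\in\mathcal D$ and

$$|\langle\mathbf 1_U-\mathbf 1_{U^*},\lambda-\mu\rangle|\le(\Delta_U+\varepsilon)/4\qquad\text{for all }U\in\mathcal D.\tag{3}$$

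**Lemma 3.** *After line 2 of an accurate phase, we have $\Delta_W\le\varepsilon/3$, $A\subseteq A(\varepsilon)$ and $U^*\in\mathcal D\subseteq\mathcal C(\varepsilon)$. Moreover, for every pseudometric $d$ on $\mathcal D$, the quantities*

$$\max_{U\in\mathcal D}\frac{d(U,U^*)}{a_\varepsilon(U)}\qquad\text{and}\qquad\max_{U\in\mathcal D}\frac{d(U,W)}{\widehat a(U)}$$

*are within a factor $3$ of each other.*

*Proof.* Put $g_U=\lambda(U^*)-\lambda(U)$. By (3),
$$\tfrac34\Delta_U-\tfrac\varepsilon4\le g_U\le\tfrac54\Delta_U+\tfrac\varepsilon4 .$$
Since $g_W\le0$, we get $\Delta_W\le\varepsilon/3$. Also $g_W\ge-\varepsilon/4$. As $\widehat a(U)=1+(g_U-g_W)/\varepsilon$, it follows that

$$\tfrac34a_\varepsilon\le\widehat a\le\tfrac32a_\varepsilon,\qquad\widehat a(U^*)\le\tfrac54,\qquad a_\varepsilon(W)\le\tfrac43 .$$

In particular $U^*\oplus W\subseteq A$, so $U^*$ survives line 2.

If $\widehat a(U)\le3/2$, then $\Delta_U\le\varepsilon$, and so $U\oplus W\subseteq S_U\cup S_W\subseteq A(\varepsilon)$. This shows $A\subseteq A(\varepsilon)$. Every surviving set $U$ has $S_U\subseteq A$, so $\mathcal D\subseteq\mathcal C(\varepsilon)$.

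The last claim follows from the triangle inequality together with
$$a_\varepsilon(U)+a_\varepsilon(W)\le\tfrac83\,\widehat a(U),\qquad\widehat a(U)+\widehat a(U^*)\le\tfrac{11}4\,a_\varepsilon(U).\qquad\square$$

## C Guarantees for the Designs

Let $\mathcal E_1$ be the event that every simulated average in the run is within $1/(4K)$ of its conditional mean in every coordinate.

Since $|y_i(\xi)|\le|\xi_i|$, the centered summands are sub-Gaussian with a universal constant. One coordinate of one average therefore fails with conditional probability at most $2e^{-cM/K^2}$. There are $O(K^4\log n)$ such coordinates in the run, and $K\le n$. Taking the constant in $M$ large enough gives $\mathbb P(\mathcal E_1^c)\le e^{-n}$.

**Lemma 4.** *The variance design takes at most $4K^2$ steps. The totals of the two designs always lie in $[1,5K^2]$ and $[1,33K^3]$, respectively.*

*Suppose that the phase is accurate and that its simulated averages have the precision required by $\mathcal E_1$. Then the variance design $x$ and the Gaussian design $x'$ satisfy*

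$$\|x\|_1\le300f_L(\varepsilon)\quad(300f_E(\varepsilon)\text{ if }p=2),\qquad\|x'\|_1\le300f_G(\varepsilon).\tag{4}$$

*Moreover,*

$$\mathbb E\max_{U\in\mathcal D}\frac{|\langle\mathbf 1_U-\mathbf 1_{U^*},\xi/\sqrt{x'}\rangle|}{a_\varepsilon(U)}\le6,\tag{5}$$

*and for all $U\in\mathcal D$,*

$$\max\Big\{\sum_{i\in S_U}\frac1{x_i},\ \sum_{i\in S_U}\frac1{x'_i}\Big\}\le64\,a_\varepsilon(U)^2.\tag{6}$$

*Proof.* **Variance design.** Lemma 2 with $x_i^\circ=2K$ bounds the number of steps by $4K^2$, and hence the total by $5K^2$.

Now let the phase be accurate. For $p=1$, let $x^\circ$ be $6$ times a minimizer for (L), and apply Lemma 3 to $d(U,V)=\sum_{i\in U\oplus V}1/x_i^\circ$. For $p=2$, let $x^\circ$ be $18$ times a minimizer for (E), and apply Lemma 3 to the square root of this sum. In both cases,
$$\sum_{i\in U\oplus W}1/x_i^\circ\le\widehat a(U)^p/2\qquad\text{for all }U\in\mathcal D.$$
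So Lemma 2 applies and gives $\|x\|_1\le|A|+2\|x^\circ\|_1$. With Lemma 1, this proves the first part of (4).

On termination, $(\sum_{i\in U\oplus W}1/x_i)^{1/2}\le\widehat a(U)$ for all $U\in\mathcal D$. Lemma 3 then gives (6) for $x$.

**Gaussian design.** The cap on the number of steps bounds the total by $33K^3$.

Take any $x^\circ$ with $\mathbb EF_{x^\circ}\le1/4$. At a current iterate $x'$, let $\bar y=\mathbb Ey(\xi)$ and
$$I=\{i:x'_i\ge x_i^\circ,\ \bar y_i>0\}.$$
The set $I$ does not depend on $\xi$, so (M) gives

$$\bar y(I)\le\mathbb E\max_{U\in\mathcal D}\frac{|\langle\mathbf 1_U-\mathbf 1_W,\mathbf 1_I\,\xi/\sqrt{x'}\rangle|}{\widehat a(U)}\le\mathbb EF_{x^\circ}\le\frac14 .$$

Hence $\sum_{i:\,x'_i\ge x^\circ_i}q_i\le\bar y(I)+1/4\le1/2$, and Lemma 2 applies. We use two choices of $x^\circ$.

- The choice $x_i^\circ=16K^2$ shows that more than $32K^3$ steps are never needed. So the routine ends with $\|q\|_1\le1$.
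- By Lemma 3, we may also take $144$ times a minimizer for (G). With Lemma 1, this gives $\|x'\|_1\le(2\pi+288)f_G(\varepsilon)$, which completes (4).

On termination, $\mathbb EF_{x'}\le\bar y(A)+1/4\le\|q\|_1+1/2\le2$. Applying Lemma 3 for each $\xi$ gives (5). Restricting (5) to a single $U$ gives (6) for $x'$, because $36\cdot\pi/2\le64$. □

## D Proof of Theorem 1

**Budget.** By Lemma 4, the number of batches is at most $1+\log_2(5K^2)+\log_2(33K^3)\le R$. They use at most $R(2m+K)\le n/2$ pulls. The reserve uses at most $Kh+2Kh+K\le n/2$ pulls. Note also that $h\ge n/(16K)$.

Put
$$L=\frac{m}{2\cdot10^7\,\Gamma}.$$
We show that the error probability is at most $(R+4)e^{-L}$, which implies the theorem.

Lemma 1 gives $\Gamma\ge|S_U|^2/(2\pi\Delta_U^2)$ for every $U\ne U^*$. Since $\Delta_U\le|S_U|$, we have $L\le n$. If some such $U$ has $\Delta_U<1/n$, then $L<1$ and the claim is trivial. We therefore assume that all nonzero gaps are at least $1/n$.

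### D.1 Two Deviation Bounds

**Pooled means.** Let $\widehat\mu_{i,N}$ be the mean of the first $N$ samples of arm $i$, and put
$$u_i=\Big(\max_{h\le N\le n}\sqrt N\,|\widehat\mu_{i,N}-\mu_i|-z\Big)_+ .$$
The range of $N$ is covered by at most $\log_2(32K)\le3K$ dyadic intervals. Hoeffding's maximal inequality on each interval gives, for $t\ge0$,
$$\mathbb P(u_i>t)\le6Ke^{-(z+t)^2}\le e^{-t^2}/K .$$
Hence $\mathbb Ee^{u_i^2/2}\le1+1/K$. The $u_i$ are independent, so the event $\mathcal E_2=\{\sum_iu_i^2\le2L\}$ fails with probability at most $e^{1-L}$.

On $\mathcal E_2$, Cauchy–Schwarz gives, simultaneously for all sets $S$ and all counts $N_i\in[h,n]$,

$$\sum_{i\in S}|\widehat\mu_{i,N_i}-\mu_i|\le z\sum_{i\in S}N_i^{-1/2}+\Big(2L\sum_{i\in S}\frac1{N_i}\Big)^{1/2}.\tag{7}$$

**Batch means.** Call a batch *regular* if every phase up to and including its own was accurate, and all simulated averages so far had the required precision. This is determined before the batch is drawn.

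Bounds (5) and (6) remain true when $\varepsilon$ decreases and $\mathcal D$ shrinks. They therefore hold for the stored designs at a regular batch. With $v=64\min\{\|\tau\|_1,\|\tau'\|_1\}/m$, we obtain

$$\sum_{i\in S_U}1/T_i\le v\,a_\varepsilon(U)^2\qquad\text{for all }U\in\mathcal D.\tag{8}$$

Condition on the past. Let $\overline X$ be the vector of batch means, and define the seminorm
$$\varphi(w)=\max_{U\in\mathcal D}\frac{|\langle\mathbf 1_U-\mathbf 1_{U^*},w\rangle|}{a_\varepsilon(U)}.$$
With independent uniform signs $\eta_{is}$,

$$\mathbb E\varphi(\overline X-\mu)\overset{(a)}\le\mathbb E\varphi\Big(\big(T_i^{-1}\textstyle\sum_{s\le T_i}\eta_{is}\big)_i\Big)\overset{(b)}\le\sqrt{\pi/2}\;\mathbb E\varphi(\xi/\sqrt T)\overset{(c)}\le8\sqrt{\|\tau'\|_1/m}.$$

Here **(a)** uses symmetrization with an independent copy of the samples, followed by (M), since two samples differ by at most $1$. Step **(b)** is Jensen's inequality, writing a Gaussian variable as a sign times its modulus. Step **(c)** uses (M), the bound $T_i\ge m\tau_i'/\|\tau'\|_1$, and (5).

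By (8), $\varphi(\overline X-\mu)$ is a convex $\sqrt v$-Lipschitz function of the batch samples in the Euclidean norm. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ [Boucheron et al., 2013, Theorem 6.10]. So, with conditional probability at least $1-e^{-L}$,

$$\varphi(\overline X-\mu)\le8\sqrt{\|\tau'\|_1/m}+\sqrt{2Lv}.\tag{9}$$

Let $\mathcal E_3$ be the event that (9) holds for every regular batch. Then $\mathbb P(\mathcal E_3^c)\le Re^{-L}$. Altogether, $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ fails with probability at most $(R+4)e^{-L}$.

### D.2 The Induction Step

**Lemma 5.** *Under (2), every phase is accurate on $\mathcal E$.*

*Proof.* The first phase is accurate because $\lambda=0$ and $\Delta_U\le K=\varepsilon/3$.

Assume that all phases up to the current one are accurate, and that the current one does not return. Since $\varepsilon a_\varepsilon(U)/8\le(\Delta_U+\varepsilon/2)/4$, it suffices to show that the vector $\lambda$ chosen in line 6 satisfies

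$$|\langle\mathbf 1_U-\mathbf 1_{U^*},\lambda-\mu\rangle|\le\varepsilon\,a_\varepsilon(U)/8\qquad\text{for all }U\in\mathcal D,\tag{10}$$

where $\varepsilon$ is the scale before it is halved.

After line 3, each stored total is at most twice the total just computed. By (4),
$$\min\{\|\tau\|_1,\|\tau'\|_1\}\le600\,\Gamma\varepsilon^2,\qquad\|\tau'\|_1\le600\,\Gamma_G\,\varepsilon^2 .$$
The choice of $L$ then gives

$$\sqrt{2Lv}\le\varepsilon/16.\tag{11}$$

The latest batch is regular and was drawn from the designs now stored. Since then, $\mathcal D$ can only have shrunk and $a_\varepsilon$ can only have grown. Hence (8) and (9) hold for that batch with the current $\mathcal D$ and $\varepsilon$.

**Case 1) The reserve is not exhausted.** Line 5 ended with
$$z\sum_{i\in U\oplus W}b_i^{-1/2}\le\varepsilon\,\widehat a(U)/48\qquad\text{for all }U\in\mathcal D.$$
By Lemma 3, $z\sum_{i\in S_U}b_i^{-1/2}\le\varepsilon a_\varepsilon(U)/16$. The total count of an active arm satisfies $N_i\ge\max\{b_i,T_i\}$. So (7), (8) and (11) give (10).

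**Case 2) The reserve is exhausted.** We first show that this forces $n=O(B\log K)$. Let $\beta$ attain $B$, and put $b_i^\circ=(288z/\beta_i)^2$. In every phase so far, safety gives
$$z\sum_{i\in S_U}(b_i^\circ)^{-1/2}\le\varepsilon\,a_\varepsilon(U)/288,$$
and Lemma 3 then gives
$$z\sum_{i\in U\oplus W}(b_i^\circ)^{-1/2}\le\varepsilon\,\widehat a(U)/96\qquad\text{for all }U\in\mathcal D.$$
The single vector $b^\circ$ thus meets the hypothesis of Lemma 2 at every reserve step of every phase. As $2K$ steps were made,
$$n/8\le2Kh\le2\cdot288^2z^2B .$$

For $C$ large enough, this is compatible with (2) only if $\Gamma_G<B$. Then (2) gives $m\ge10^7\,\Gamma_G$, and so
$$8\sqrt{\|\tau'\|_1/m}\le8\varepsilon\sqrt{600/10^7}\le\varepsilon/16 .$$
Now (9) and (11) give (10). □

### D.3 Conclusion

On $\mathcal E$, the phase in which the algorithm returns is accurate. If $A=\varnothing$, then $U^*\in\mathcal D=\{W\}$ by Lemma 3. If $\varepsilon<1/n$, the same lemma gives $\Delta_W<1/n$, and so $\Delta_W=0$. In both cases $J_n=U^*$. □

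For the deterministic variant of Section 6, use $v=64\|\tau\|_1/m$ and $\Gamma=\Gamma_L$. The events $\mathcal E_1$ and $\mathcal E_3$ are not needed. When $n\ge C(K+B)\log K$, the first part of Case 2 shows that the reserve is never exhausted, so Case 1 completes the induction.
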